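\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\EOE}{\hspace*{\fill}$\blacksquare$}
\newcommand{\V}{{\cal V}}
\newcommand{\ov}[1]{{\overline #1}}
\newcommand{\ite}{{\sf ite}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{A Classification of the Locally Finite Varieties with General
Solutions for Parametric Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Locally Finite Varieties with General Solutions}
\institute{}
\maketitle

\begin{abstract}
Let $\V$ be a locally finite variety. We determine when every solvable finite
system of equations with parameters has a general solution, i.e.\ one tuple of
terms which parametrizes its solutions in all algebras of $\V$, for all values
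of the parameters. This is the case if and only if every finitely generated
free algebra of $\V$ is a product, with independent polynomial operations, of
algebras of three kinds: algebras with an ``{\sf if}-{\sf then}-{\sf else}''
polynomial and, up to polynomial equivalence, matrix powers of vector spaces
and of sets with a free group action. This gives a converse, for locally finite
varieties, to the theorem that discriminator varieties have such solutions. We
also classify the finite algebras in which every system, solvable or not, has a
conditional reproductive solution. For a finite algebra of finite signature
both properties (the first one for the variety it generates) are decidable.
\end{abstract}

\section{Introduction}

In constraint solving, unification and synthesis one often needs a description
of all solutions of a constraint. We study this task for problems
\begin{equation}
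\exists \ov x\; \phi(\ov x,\ov y), \label{problem}
\end{equation}
where $\phi$ is a finite conjunction of equations and the variables $\ov y$ are
parameters. The simplest possible description is a {\em general solution}: a
tuple of terms $\ov g(\ov z,\ov y)$ whose values, as $\ov z$ varies, are exactly
the solutions for the given $\ov y$.

For Boolean algebras such solutions go back to Boole and L\"owenheim (cf.\
\cite{Rudeanu}). Nipkow \cite{Nipkow} carried their methods over to primal
algebras, and Burris \cite{Burris} constructed most general unifiers in all
discriminator varieties. Sofronie-Stokkermans \cite{SS} extended Burris' theorem
to problems with parameters. For suitable theories with quantifier elimination,
enriched with case distinctions, she also constructed {\em conditional}
solutions, which describe all solutions whenever there are any. In
\cite{Burris,SS} a particular solution $\ov t$ is turned into a general one by
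\begin{equation}
\sigma(\ov x,\ov y)\;=\;{\sf if}~\phi(\ov x,\ov y)~{\sf then}~\ov x~{\sf else}~\ov t.
\label{loewenheim}
\end{equation}
This solution is {\em reproductive}: it maps every solution to itself.

These results give sufficient conditions, and \cite{SS} leaves open what the
situation is beyond discriminator varieties. Case distinctions are certainly
not the only source of general solutions. Linear systems are solved by Gaussian
elimination, and equations $g(x_1)\approx x_2$ with $g$ invertible are solved by
substitution. This leads to two questions:
\begin{itemize}
\item[(i)] In which varieties does every solvable problem~(\ref{problem}) have
a general solution?
\item[(ii)] In which algebras does every problem~(\ref{problem}) have a
conditional reproductive solution?
\end{itemize}
We answer (i) for locally finite varieties and (ii) for finite algebras, with no
assumption on the signature or on congruence lattices. In both cases the three
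mechanisms just mentioned turn out to be the only ones. They correspond to three
kinds of finite algebras, which we call {\em switching}, {\em linear} and {\em
permutational} (Definition~\ref{def:basic}). Our results are the following:
\begin{itemize}
\item A locally finite variety has general solutions for all solvable problems
iff each of its finitely generated free algebras is an independent product of
switching, linear and semiregular permutational algebras
(Theorem~\ref{thm:main}).
\item A locally finite variety is a discriminator variety iff it has such
solutions, has the congruence extension property, and contains no nontrivial
abelian algebra (Corollary~\ref{cor:discr}).
\item A finite algebra has conditional reproductive solutions for all problems
iff it is a product of algebras of the three kinds which satisfies explicit
conditions on term operations, subalgebras and fixed points
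(Theorem~\ref{thm:cond}).
\item For a finite algebra $A$ of finite signature one can decide whether the
variety generated by $A$ has the property in (i), and whether $A$ has the
property in (ii) (Theorems~\ref{thm:decide} and~\ref{thm:cond}).
\end{itemize}
Both classifications rest on one structure theorem for finite algebras, of
Wedderburn--Artin type (Theorem~\ref{thm:core}).

\smallskip
\noindent {\em Related work.} Without parameters, reproductive solutions are
known as projective unifiers \cite{Ghilardi,Dzik}. The varieties which have them
have been determined within particular families, such as the modal logics above
S4 \cite{DW} and the congruence permutable Fregean varieties \cite{Slom}. The
parameters considered in \cite{SS} make the property much more restrictive (cf.\
Example~\ref{ex:goedel}), and our proofs depend on them. Elimination of
existential quantifiers from equations over finite algebras, without solution
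terms, is studied in \cite{TW}, and the expressibility of disjunctions by
equations in \cite{ABR}.

Sets and vector spaces also appear in the classification of the varieties whose
finitely generated members are free \cite{KKS}; see \cite{KMS} for locally
finite Schreier varieties. A division into a discriminator, an affine and a
combinatorial part is familiar from the theorem of McKenzie and Valeriote
\cite{MV} on locally finite varieties with decidable first-order theory. We do
not use these results. From tame congruence theory \cite{HM,KKV} we borrow the
ideas of comparing polynomials which differ only in their constants and of using
minimal retracts as coordinates, and we use a theorem of P\'alfy \cite{Palfy}.

\smallskip
\noindent {\em Structure of the paper.} Section~\ref{sec:prelim} fixes the
terminology. Section~\ref{sec:core} contains the structure theorem, and
Section~\ref{sec:construct} constructs solutions in linear and permutational
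algebras. Question (i) is answered in Section~\ref{sec:var} and question (ii) in
Section~\ref{sec:cond}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Algebraic structures}

For standard notions we refer to \cite{BS}. Algebras are nonempty, and {\em
nontrivial} if they have more than one element. The variety generated by $A$ is
denoted $\V(A)$. A variety is {\em locally finite} if its finitely generated
members are finite; $\V(A)$ is locally finite if $A$ is finite. We write
$F(\ov x)$ for the free algebra on $\ov x$ in the variety under consideration.

A {\em polynomial} of $A$ is obtained from a term operation by fixing some
(possibly none) of its arguments. A {\em polynomial map} is a tuple of
polynomials. The least and the greatest congruence are denoted $0$ and $1$, and
$\ov a\equiv_\theta\ov b$ is understood componentwise. An equivalence relation
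is a congruence iff all unary polynomials preserve it. In particular:
\begin{description}
\item[(K)] If a set of maps on $A$ contains $f\circ g$ whenever it contains $f$
and $g$ is a unary polynomial, then the intersection of their kernels is a
congruence.
\end{description}
An algebra is {\em abelian} if for all polynomials $t$ and all tuples
$\ov a,\ov b,\ov c,\ov d$,
\begin{equation}
t(\ov c,\ov a)=t(\ov d,\ov a)\quad\text{implies}\quad t(\ov c,\ov b)=t(\ov d,\ov b).
\label{tc}
\end{equation}
Subalgebras and products of abelian algebras are abelian. An algebra $A$ is
abelian iff the diagonal is a class of a congruence of $A^2$ (cf.\ \cite{KKS}).

On any set, let $\ite(a,b,c,d)$ be $c$ if $a=b$ and $d$ otherwise. A term which
induces $\ite$ is a {\em switching term}. A {\em discriminator variety} is a
variety generated by algebras with a common switching term. Such a variety is
congruence distributive, its subdirectly irreducible members are simple and have
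the same switching term, and its finite members are products of simple algebras.
It has the {\em congruence extension property} (every congruence of a subalgebra
is a restriction of a congruence of the whole algebra) \cite{BS,Werner}. Like
every congruence distributive variety, it has no nontrivial abelian members.

\subsection{Independent products and basic algebras}

A direct product $A_1\times\dots\times A_r$ is {\em independent} if it has an
$r$-ary polynomial $d$ which, for every $i$, acts on $A_i$ as the projection
onto the $i$-th argument. It is {\em term-independent} if $d$ can be chosen to
be a term operation. Products are considered up to isomorphism, and trivial
algebras count as empty products. Decomposing a factor of an independent product
independently yields again an independent product.

\begin{lem}\label{lem:prod}
\begin{itemize}
\item[(i)] In an independent product, an operation which acts on every factor
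as a polynomial is a polynomial, and every congruence is a product of
congruences of the factors.
\item[(ii)] Let $\alpha,\beta$ be congruences of $A$ with $\alpha\cap\beta=0$,
and let $s$ be a polynomial with $a\equiv_\alpha s(a,b)\equiv_\beta b$ for all
$a,b$. Then $A$ is the independent product of $A/\alpha$ and $A/\beta$.
\end{itemize}
\end{lem}
{\em Proof:} (i) Lift the given polynomials to the product and substitute them
into $d$. Now let $\theta$ be a congruence and
$\theta_i=\{(a_i,b_i)\mid a\equiv_\theta b\}$. If $a\equiv_\theta b$ then
$d(c,\dots,a,\dots,c)\equiv_\theta d(c,\dots,b,\dots,c)$ for all $c$. So changing
the $i$-th component of any element along $\theta_i$ does not change its
$\theta$-class. Hence each $\theta_i$ is a congruence and
$\theta=\prod_i\theta_i$.

(ii) The natural map to $A/\alpha\times A/\beta$ is injective, it sends $s(a,b)$
to $(a/\alpha,b/\beta)$, and we can take $d=s$. \QED

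\medskip
An $n$-ary operation on a set $U^k$ has $k$ {\em coordinates}. Each of them is a
$U$-valued function of the $kn$ coordinates $\xi_1,\dots,\xi_{kn}$ of the
arguments.

\begin{defi}\label{def:basic}
A nontrivial finite algebra is
\begin{itemize}
\item {\em switching} if $\ite$ is one of its polynomials;
\item {\em linear} if its universe can be identified with $U^k$, for a vector
space $U$ over a finite field, so that the polynomials are exactly the
operations all of whose coordinates have the form $\sum_j\lambda_j\xi_j+u$, with
scalars $\lambda_j$ and $u\in U$;
\item {\em permutational} if its universe can be identified with $U^k$, for a
set $U$ with a group $G$ of permutations, so that the polynomials are exactly
the operations all of whose coordinates are constant or of the form $g(\xi_j)$
with $g\in G$. It is {\em semiregular} if, in addition, no $g\neq{\rm id}$ in
$G$ has a fixed point.
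\end{itemize}
Algebras of these three kinds are called {\em basic}.
\end{defi}
Thus linear and permutational algebras are, up to polynomial equivalence, the
matrix powers of vector spaces and of $G$-sets. They are clearly abelian. In a
switching algebra every operation is a polynomial, since its table can be written
as a nested case distinction. So switching algebras are simple and not abelian.

\begin{thm}[\cite{Palfy}, cf.\ {\cite[Theorem 4.7]{HM}}]\label{thm:palfy}
Let $U$ be a finite algebra with at least three elements in which every unary
polynomial is constant or a permutation. If some polynomial depends on more than
one variable, then $U$ has the same polynomials as a vector space over a finite
field.
\end{thm}

\subsection{General, reproductive and conditional solutions}

In a problem~(\ref{problem}) we write $\phi$ as $\ov p\approx\ov q$. The tuple
$\ov x$ is nonempty, and $\ov y$ may be empty. For a class $K$ of algebras and a
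tuple of terms $\sigma(\ov x,\ov y)$ we consider the conditions
\begin{description}
\item[(S1)] $K\models\phi(\sigma(\ov x,\ov y),\ov y)$;
\item[(S1$'$)] $K\models\phi(\ov x',\ov y)\rightarrow\phi(\sigma(\ov x,\ov y),\ov y)$,
where $\ov x'$ are new variables;
\item[(S2)] $K\models\phi(\ov x,\ov y)\rightarrow\sigma(\ov x,\ov y)\approx\ov x$.
\end{description}

\begin{defi}
The problem~(\ref{problem}) is {\em solvable} in $K$ if some $\sigma$ satisfies
(S1). A {\em reproductive solution} satisfies (S1) and (S2). A {\em conditional
reproductive solution} satisfies (S1$'$) and (S2). A {\em general solution} is a
tuple of terms $\ov g(\ov z,\ov y)$ such that for every $A\in K$ and every
$\ov b$ in $A$ the image of $\ov g(\cdot,\ov b)$ is
$\{\ov a\mid A\models\phi(\ov a,\ov b)\}$.

A variety {\em has general solutions} if every problem which is solvable in it
has a general solution in it. An algebra {\em has conditional solutions} if every
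problem has a conditional reproductive solution in it.
\end{defi}
Solvability is unifiability with $\ov y$ as free constants. By evaluating in free
algebras one sees that a general solution in a variety is a most general
unifier. The next lemma is the usual projectivity argument (cf.\
\cite{Ghilardi}).

\begin{lem}\label{lem:genrep}
In a variety, a problem has a general solution iff it has a reproductive
solution.
\end{lem}
{\em Proof:} Reproductive solutions are general. Let $\theta_\phi$ be the
congruence of $F(\ov x,\ov y)$ generated by the equations of $\phi$. Then (S2)
says that $\sigma\equiv_{\theta_\phi}\ov x$. If $\ov g$ is general then, since
$\ov x$ is a solution in $F(\ov x,\ov y)/\theta_\phi$, there are terms $\ov r$
with $\ov g(\ov r,\ov y)\equiv_{\theta_\phi}\ov x$. Take
$\sigma=\ov g(\ov r,\ov y)$. \QED

\medskip
Discriminator varieties have general solutions, given by (\ref{loewenheim}) with
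nested switching terms \cite[Section 2.4]{SS}.

\begin{ex}\label{ex:goedel}
In the variety generated by the Heyting algebra $0<m<1$, all solvable problems
without parameters have reproductive solutions (a result of Wro\'nski, cf.\
\cite{DW}). The solvable problem $\exists x\,(x\vee y\approx1)$ has none. We
would need $\sigma(0,1)=0$ and $\sigma(0,m)=1$, but there is a congruence which
identifies $m$ with $1$ and separates $0$ from $1$. \EOE
\end{ex}

\begin{rem}
We consider equations only, because disequations make the question easy. Suppose
that in a structure with at least three elements every conjunction of literals
has a conditional reproductive solution, and let $r(x,y,z)$ be one for
$\exists x\,(x\not\approx y\wedge x\not\approx z)$. Then $r(x,y,z)\neq x$ iff
$x=y$ or $x=z$. The reproductive solution of
$\exists z\,(r(x,y,z)\not\approx x)$ therefore equals $z$ if $x=y$, and $x$
otherwise. It is a discriminator term, and so a switching term exists.
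\end{rem}

\section{A structure theorem for finite algebras}
\label{sec:core}

The two properties we want to classify have a common consequence, which concerns
only the polynomials of a single algebra.

\begin{defi}
A {\em corrector} of a polynomial map $p(\ov x,\ov y)$ of $A$ is a polynomial
map $\rho(\ov x,\ov x',\ov y)$ such that for all $\ov a,\ov a',\ov b$ and all
congruences $\theta$:
\begin{description}
\item[(C1)] $p(\rho(\ov a,\ov a',\ov b),\ov b)=p(\ov a',\ov b)$;
\item[(C2)] if $p(\ov a,\ov b)\equiv_\theta p(\ov a',\ov b)$ then
$\rho(\ov a,\ov a',\ov b)\equiv_\theta\ov a$.
\end{description}
We say that $A$ {\em has correctors} if every polynomial map has one.
\end{defi}
For $\theta=0$, (C2) says that $\rho$ returns $\ov a$ whenever
$p(\ov a,\ov b)=p(\ov a',\ov b)$.

\begin{lem}\label{lem:corr}
\begin{itemize}
\item[(i)] Every member of a variety with general solutions has correctors.
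\item[(ii)] If $A$ has correctors then so do its quotients. If $A$ is moreover
abelian, then so are its quotients.
\end{itemize}
\end{lem}
{\em Proof:} (i) Write $p=P(\ov x,\ov y,\ov c)$ with terms $P$. The problem
$\exists\ov x\,(P(\ov x,\ov y,\ov w)\approx P(\ov x',\ov y,\ov w))$ has the
solution $\ov x'$. Take a reproductive solution and put $\ov w=\ov c$. Then (C1)
is (S1) in $A$, and (C2) is (S2) in $A/\theta$.

(ii) A corrector of $p$ induces a corrector of the map which $p$ induces on a
quotient. Let $A$ be abelian and $t(\ov c,\ov a)\equiv_\theta t(\ov d,\ov a)$. A
corrector of $t$ yields $\ov c'\equiv_\theta\ov c$ with
$t(\ov c',\ov a)=t(\ov d,\ov a)$. Then
$t(\ov c,\ov b)\equiv_\theta t(\ov c',\ov b)=t(\ov d,\ov b)$. \QED

\begin{thm}\label{thm:core}
For a finite algebra $A$ the following are equivalent:
\begin{itemize}
\item[(i)] $A$ has correctors.
\item[(ii)] $A$ is an independent product of basic algebras.
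\item[(iii)] For every polynomial map $p$ there is a polynomial map
$\sigma(\ov x,\ov y,\ov z)$ which satisfies (S1$'$) and (S2) in $A$ for the
problem $\exists\ov x\,(p(\ov x,\ov y)\approx\ov z)$.
\end{itemize}
\end{thm}
The proof occupies the rest of this section. In Sections~\ref{sec:ite} and
\ref{sec:ab}, $A$ is a finite algebra with correctors. We call $A$ {\em
indecomposable} if it is nontrivial and not an independent product of two
nontrivial algebras.

\subsection{Obtaining if-then-else operations}
\label{sec:ite}

Let $\alpha$ be a congruence. A unary polynomial is {\em $\alpha$-collapsible} if
it can be written as $h(\cdot,\ov c)$, where $h$ is a polynomial and
$h(\cdot,\ov d)$ is constant for some $\ov d\equiv_\alpha\ov c$. This property is
preserved by composition with unary polynomials on either side. We define:
\begin{itemize}
\item $\alpha^\circ$ is the intersection of the kernels of the
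$\alpha$-collapsible polynomials. It is a congruence by (K).
\item $\alpha'$ is the congruence generated by all pairs $(f(a),f(b))$, where $f$
is $\alpha$-collapsible and $a,b\in A$. The image of such an $f$ lies in one
$\alpha$-class, so $\alpha'\subseteq\alpha$.
\end{itemize}

\begin{lem}\label{lem:circ}
Let $\alpha$ be a congruence of $A$.
\begin{itemize}
\item[(i)] There is a polynomial $s_\alpha$ such that
$a\equiv_{\alpha'}s_\alpha(a,b)\equiv_{\alpha^\circ}b$ for all $a,b$, and
$s_\alpha(a,b)=a$ if $a\equiv_{\alpha^\circ}b$.
\item[(ii)] The implication (\ref{tc}) holds whenever
$\ov a\equiv_{\alpha^\circ}\ov b$ and $\ov c\equiv_\alpha\ov d$.
\item[(iii)] $1^\circ\cap1'=0$.
\end{itemize}
\end{lem}
{\em Proof:} (i) Let $P:A\rightarrow A^N$ list the finitely many
$\alpha$-collapsible polynomials. Its kernel is $\alpha^\circ$ and all its values
are congruent modulo $\alpha'$. Let $s_\alpha$ be a corrector of $P$.

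(ii) We can pass from $\ov a$ to $\ov b$ one entry at a time, so let them be
single elements $a,b$. Let $\rho$ be a corrector of $t(\ov x,y)$. Since
$\rho(\ov d,\ov d,y)=\ov d$ for all $y$, the components of
$\rho(\ov c,\ov d,\cdot)$ are $\alpha$-collapsible. If $t(\ov c,a)=t(\ov d,a)$,
we obtain $\rho(\ov c,\ov d,b)=\rho(\ov c,\ov d,a)=\ov c$. By (C1),
$t(\ov c,b)=t(\ov d,b)$.

(iii) Let $(a,b)\in1^\circ\cap1'$. The polynomial $r=s_1(\cdot,b)$ maps $A$ into
the $1^\circ$-class $Z$ of $b$, and it fixes $a$ and $b$. We claim that
$r\circ g\circ f$ is constant for every $1$-collapsible $f$ and every unary
polynomial $g$.

We can write $r\circ g\circ f=h(\cdot,\ov c)$, where all values of $h$ lie in $Z$
and some $h(\cdot,\ov d)$ is constant. Consider the polynomial map
$Q(\ov u)=(h(e,\ov u))_{e\in A}$. We have $Q(\ov c)\equiv_{1^\circ}Q(\ov d)$, so
a corrector of $Q$ yields $\ov c'\equiv_{1^\circ}\ov c$ with
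$Q(\ov c')=Q(\ov d)$. Thus $h(\cdot,\ov c')$ is constant. By (ii) for $\alpha=1$,
$h(\cdot,\ov c)$ is constant too, as claimed.

By (K), the intersection of the kernels of all maps $r\circ g$ is a congruence.
By the claim it contains the generators of $1'$, and hence $(a,b)$. So
$a=r(a)=r(b)=b$. \QED

\begin{lem}\label{lem:switch}
If $A$ is indecomposable and not abelian, then it is switching.
\end{lem}
{\em Proof:} By Lemma~\ref{lem:circ}(i),(iii) and Lemma~\ref{lem:prod}(ii), $A$
is the independent product of $A/1'$ and $A/1^\circ$. As $A$ is not abelian,
Lemma~\ref{lem:circ}(ii) shows that $1^\circ\neq1$. Hence $1'=1$ and
$1^\circ=0$.

\smallskip
\noindent {\em Step 1: $A$ is simple.} Let $\alpha$ be a minimal nonzero
congruence. Suppose that $\alpha\subseteq\alpha^\circ$. Then $\alpha^\circ=1$ by
Lemma~\ref{lem:circ}(i). Let $a\equiv_\alpha b$ and let $h(\cdot,\ov d)$ be
constant. From $h(a,\ov d)=h(b,\ov d)$ and Lemma~\ref{lem:circ}(ii) we get
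$h(a,\ov c)=h(b,\ov c)$ for all $\ov c$. So $\alpha\subseteq1^\circ=0$, a
contradiction. Therefore $\alpha\cap\alpha^\circ=0$, and $A$ is the independent
product of $A/\alpha$ and $A/\alpha^\circ$. The second factor is nontrivial, so
$\alpha=1$.

\smallskip
\noindent {\em Step 2: For all $u\neq v$ there is a binary polynomial $h$ such
that exactly one of $h(\cdot,u)$, $h(\cdot,v)$ is constant.} The pairs $(u,v)$
for which no such $h$ exists form an equivalence relation which is preserved by
unary polynomials. By Step 1 it suffices to show that this congruence is not $1$.
Since $1^\circ=0$, there are $h,\ov c,\ov d$ such that $h(\cdot,\ov d)$ is
constant and $h(\cdot,\ov c)$ is not. Change $\ov d$ into $\ov c$ one entry at a
time. At some step a constant map becomes nonconstant, and this step gives a pair
outside the congruence.

\smallskip
\noindent {\em Step 3: $\ite$ is a polynomial.} Let $P(x,y,z)$ list all ternary
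polynomials $k$ such that $k(\cdot,w,w)$ is constant for every $w\in A$. Let
$u\neq v$. We show that $P(\cdot,u,v)$ is injective.

Take $h$ from Step 2. The list is closed under exchanging the last two arguments,
so we may assume that $h(\cdot,u)$ is the constant map. Let $\rho$ be a corrector
of $h$, fix $e\in A$, and put
$$k(x,y,z)=h(\rho(x,e,y),z).$$
By (C1), $k(x,w,w)=h(e,w)$, so $k$ is in the list. By (C2), $\rho(x,e,u)=x$, so
$k(\cdot,u,v)=h(\cdot,v)$ is not constant. The kernel of $P(\cdot,u,v)$, which is
a congruence by (K), is therefore not $1$. So it is $0$.

Now let $\rho_P(x,x',y,z)$ be a corrector of $P$. For $y=z$ it returns $x$, by
(C2). For $y\neq z$ it returns $x'$, by (C1) and injectivity. Thus
$\ite(y,z,x,x')=\rho_P(x,x',y,z)$. \QED

\subsection{The abelian case}
\label{sec:ab}

A {\em retract} is a set $e(A)$, where $e$ is a unary polynomial with
$e\circ e=e$. It is {\em minimal} if it is minimal among the retracts with more
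than one element. Two subsets of powers of $A$ are {\em polynomially isomorphic}
if there are polynomial maps which restrict to mutually inverse bijections
between them.

\begin{lem}\label{lem:schur}
Let $U$ be a minimal retract and $p$ a unary polynomial which is not constant on
$U$. Then there is a polynomial $q:A\rightarrow U$ with $q(p(u))=u$ for all
$u\in U$. If $p$ maps $U$ into a minimal retract $U'$, then $U$ and $U'$ are
polynomially isomorphic.
\end{lem}
{\em Proof:} Let $U=e(A)$ with $e\circ e=e$, let $\rho$ be a corrector of
$p\circ e$, and let $b\in U$. The polynomial $e(\rho(\cdot,b))$ maps $A$ into
$\{u\in U\mid p(u)=p(b)\}$ and fixes this set pointwise. So this proper subset of
$U$ is a retract, and hence equals $\{b\}$. This shows that every unary
polynomial which is not constant on $U$ is injective on $U$.

Let $a\in U\setminus\{b\}$, and let $\theta$ be the intersection of the kernels
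of all maps $e\circ g$, with $g$ a unary polynomial. This is a congruence which
separates $a$ from $b$. If $p(a)\equiv_\theta p(b)$, then (C2) would give
$b=e(\rho(a,b))\equiv_\theta e(a)=a$. So for some $g$ the map
$\pi=e\circ g\circ p$ is not constant on $U$, and therefore permutes $U$. If $m$
is the order of this permutation, take $q=\pi^{m-1}\circ e\circ g$.

If $p(U)\subseteq U'$ then $q$ is not constant on $U'$, so it is injective on
$U'$. Hence $p$ and $q$ restrict to mutually inverse bijections. \QED

\begin{lem}\label{lem:abelian}
If $A$ is indecomposable and abelian, then it is linear or permutational.
\end{lem}
{\em Proof:} {\em Step 1: Coordinates.} Let $N$ be a retract with more than one
element and $U\subseteq N$ a minimal retract, given by polynomials $f$ and $e$
respectively. Let $\rho$ be a corrector of $e\circ f$, and put
$r(x,z)=f(\rho(x,z))$. For $z\in N$, the map $r(\cdot,z)$ sends $A$ into
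$\{x\in N\mid e(x)=e(z)\}$ and fixes this set pointwise. In particular
$r(r(x,z),z)=r(x,z)$. Since $A$ is abelian, it follows that
$$r(r(x,z),z')=r(x,z')\qquad\text{for all }x,z,z'\in N.$$
Fix $b\in U$ and consider the retract $N'=\{x\in N\mid e(x)=b\}$. The maps
$$N\rightarrow U\times N',\ x\mapsto(e(x),r(x,b)),\qquad
U\times N'\rightarrow N,\ (u,x')\mapsto r(x',u)$$
are mutually inverse. Indeed, $r(r(x,b),e(x))=r(x,e(x))=x$, and conversely
$e(r(x',u))=u$ and $r(r(x',u),b)=r(x',b)=x'$.

By induction, $A$ is polynomially isomorphic to a product
$U_1\times\dots\times U_k$ of minimal retracts. We identify the two sets. An
operation is then a polynomial iff each of its coordinates, as a function of the
coordinates of the arguments, is the restriction of a polynomial of $A$.

\smallskip
\noindent {\em Step 2: All $U_i$ are polynomially isomorphic.} Divide the $U_i$
into blocks according to their isomorphism type. If a $U_j$-valued coordinate of
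a polynomial depends on a $U_i$-valued coordinate of an argument, then $U_i$ and
$U_j$ are in the same block, by Lemma~\ref{lem:schur}. So all operations of $A$
act blockwise, and $A$ is the direct product of the blocks. This product is
independent, because the coordinates of the required operation $d$ are
projections. Hence there is only one block.

\smallskip
\noindent {\em Step 3: The operations on one coordinate.} We can now identify $A$
with $U^k$. Let ${\cal C}$ consist of the restrictions to $U$ of those
polynomials under which $U$ is closed. The polynomials of $A$ are the operations
with all coordinates in ${\cal C}$. The set ${\cal C}$ is closed under
composition and contains the projections and constants. By
Lemma~\ref{lem:schur}, its nonconstant unary members form a permutation group.

If no member of ${\cal C}$ depends on more than one variable, $A$ is
permutational. Otherwise $A$ is linear. For $|U|\geq3$ this is
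Theorem~\ref{thm:palfy}. For $U=\{0,1\}$, (\ref{tc}) shows that flipping a given
argument of a member of ${\cal C}$ changes its value always or never. So all
members of ${\cal C}$ are affine over ${\mathbb Z}_2$. One which depends on two
variables generates, together with the constants, all affine operations. \QED

\subsection{Proof of Theorem~\ref{thm:core}}

(i) $\Rightarrow$ (ii). Write $A$ as an independent product of indecomposable
algebras. They have correctors by Lemma~\ref{lem:corr}(ii), so they are basic by
Lemmas~\ref{lem:switch} and~\ref{lem:abelian}.

\smallskip
\noindent (ii) $\Rightarrow$ (iii). By Lemma~\ref{lem:prod}(i) we may assume that
$A$ is basic. If $A$ is switching, any function satisfying (S1$'$) and (S2) is a
polynomial map. If $A$ is linear, let $L$ be the matrix of coefficients of the
coordinates of $\ov x$ in $p$. Choose a matrix $L^+$ with $LL^+L=L$, and put
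$\sigma=\ov x-L^+(p(\ov x,\ov y)-\ov z)$. If $A$ is permutational, choose for
every coordinate $\xi$ of $\ov x$ on which $p$ depends a coordinate of $p$ of the
form $g(\xi)$. Let $\sigma$ overwrite $\xi$ by $g^{-1}(\zeta)$, where $\zeta$ is
the corresponding coordinate of $\ov z$, and leave the other coordinates of
$\ov x$ unchanged.

\smallskip
\noindent (iii) $\Rightarrow$ (i). Put
$\rho(\ov x,\ov x',\ov y)=\sigma(\ov x,\ov y,p(\ov x',\ov y))$. Then (C1) follows
from (S1$'$), and (C2) from $\sigma(\ov x,\ov y,p(\ov x,\ov y))=\ov x$. \QED

\begin{cor}\label{cor:hom}
Let $A=B_1\times\dots\times B_r\times C$ be an independent product of basic
algebras, where the $B_i$ are the switching factors and $C$ is the product of the
others. A homomorphism from $A$ onto a switching algebra has the same kernel as
the projection onto some $B_i$. A homomorphism from $A$ into an abelian algebra
factors through the projection onto $C$.
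\end{cor}
{\em Proof:} By Lemma~\ref{lem:prod}(i) the kernel is a product congruence, so the
image is the product of some of the $B_i$ and a quotient of $C$. This quotient is
abelian by Lemma~\ref{lem:corr}(ii). If the image is simple and not abelian, it
therefore consists of exactly one $B_i$. If the image is abelian then so are its
quotients, again by Lemma~\ref{lem:corr}(ii), and no $B_i$ occurs. \QED

\section{Solutions without if-then-else operations}
\label{sec:construct}

Solutions must be given by terms, whereas basic algebras are described by their
polynomials. The following lemma bridges this gap.

\begin{lem}\label{lem:terms}
\begin{itemize}
\item[(i)] In a finite abelian algebra, every polynomial $f$ with
$f(x,\dots,x)=x$ is a term operation. In particular, an independent product of
linear and permutational algebras is term-independent.
\item[(ii)] In a permutational algebra, if $t$ is a term and no coordinate of the
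polynomial $t(\ov x,\ov c)$ is constant, then $t(\ov x,\ov w)$ does not depend on
$\ov w$. So every polynomial without constant coordinates is a term operation.
\end{itemize}
\end{lem}
{\em Proof:} (i) Let $f(\ov x)=t(\ov x,\ov c)$ for a term $t$. Put
$t_w(\ov x)=t(\ov x,w,\dots,w)$ and $\pi_w(x)=t_w(x,\dots,x)$. By (\ref{tc}),
$t_w$ has the same kernel as $f$, so $\pi_w$ is a permutation. For $z=f(\ov x)$
we have $f(\ov x)=f(z,\dots,z)$, and hence $t_w(\ov x)=\pi_w(f(\ov x))$. If the
algebra has $m$ elements, then $f=\pi_w^{m!-1}\circ t_w$ for all $w$. Take
$w=x_1$.

(ii) Each coordinate of $t(\ov x,\ov w)$ depends on at most one coordinate of the
arguments, and it does depend on a coordinate of $\ov x$. \QED

\medskip
For a permutational algebra $U^k$ with group $G$ we consider the following
weakening of semiregularity:
\begin{description}
\item[(Fix)] Every $g\neq{\rm id}$ in $G$ has at most one fixed point. If $u$ is
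such a fixed point, then some coordinate of some term operation is constant with
value $u$.
\end{description}

\begin{lem}\label{lem:solve}
\begin{itemize}
\item[(i)] If $C$ is linear or semiregular permutational, then $C$ has
conditional solutions and $\V(C)$ has general solutions.
\item[(ii)] If $C$ is permutational and satisfies (Fix), then $C$ has conditional
solutions.
\end{itemize}
\end{lem}
{\em Proof:} For (i) we construct, for any problem, terms which satisfy (S1$'$)
in $C$ and (S2) in $\V(C)$. If the problem is solvable, then the identities (S1)
hold in $C$, and hence in $\V(C)$.

\smallskip
\noindent {\em Linear algebras.} In $C$ we have $\ov p-\ov q=L\ov x+b(\ov y)$ for
a matrix $L$. Let $LL^+L=L$. By Lemma~\ref{lem:terms}(i),
$T(\ov x,\ov u,\ov v)=\ov x-L^+(\ov u-\ov v)$ is given by terms. Put
$\sigma=T(\ov x,\ov p,\ov q)$. The identity $T(\ov x,\ov u,\ov u)\approx\ov x$
holds in $\V(C)$ and implies (S2). If there is a solution for $\ov y$, then
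$b(\ov y)$ lies in the image of $L$, so
$L\sigma+b(\ov y)=(I-LL^+)(L\ov x+b(\ov y))=0$.

\smallskip
\noindent {\em Permutational algebras.} We maintain a tuple of terms
$\tau(\ov x,\ov y)$ which satisfies (S2) in $\V(C)$, starting with $\tau=\ov x$.
In $C$, the formula $\phi(\tau,\ov y)$ is a conjunction of equations between
coordinates.

Suppose that one of them has the form $g(\xi)=\mu$, up to exchanging sides, where
$\xi$ is a coordinate of $\ov x$ on which $\mu$ does not depend. Say it is the
$l$-th coordinate of the equation $p'\approx q'$ of $\phi(\tau,\ov y)$. Let
$T(\ov x,z)$ overwrite $\xi$ by $g^{-1}(z_l)$. This map is given by terms, by
Lemma~\ref{lem:terms}(ii), and $T(\ov x,p')\approx\ov x$ holds in $C$, hence in
$\V(C)$. We replace $\tau$ by $\tau(T(\ov x,q'),\ov y)$. This preserves (S2): in
any member of $\V(C)$, $\phi(\ov x,\ov y)$ implies $\tau=\ov x$, hence $p'=q'$,
hence $T(\ov x,q')=\ov x$. The set of coordinates of $\ov x$ on which $\tau$
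depends loses $\xi$ and gains no element, so the process stops.

At the end, every coordinate equation of $\phi(\tau,\ov y)$ either does not
involve $\ov x$, or has the form $g(\xi)=h(\xi)$. Let $\ov a$ be a solution in
$C$ for the parameters $\ov b$. Then $\tau(\ov a,\ov b)=\ov a$, so
$(\ov a,\ov b)$ satisfies all these equations. Thus those of the first kind hold
for $\ov b$, and in those of the second kind $g^{-1}h$ has a fixed point. If $C$
is semiregular then $g=h$. So $\phi(\tau(\ov x,\ov b),\ov b)$ holds for all
$\ov x$, which proves (i).

For (ii) we may assume that a solution exists for some $\ov b$, since otherwise
$\sigma=\ov x$ will do. If $g(\xi)=h(\xi)$ remains with $g\neq h$, then in every
solution $\xi$ equals the unique fixed point $u$ of $g^{-1}h$. By (Fix) and
Lemma~\ref{lem:terms}(ii), overwriting $\xi$ by $u$ can be expressed by terms.
Let $\sigma$ do this for all such $\xi$ and then apply $\tau$. Then (S1$'$) and
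(S2) hold in $C$. \QED

\section{General solutions in locally finite varieties}
\label{sec:var}

\subsection{The classification}

\begin{lem}\label{lem:glue}
Suppose that every finitely generated free algebra of a variety $\V$ is an
independent product in which each factor is simple or lies in a subvariety of
$\V$ with general solutions. Then $\V$ has general solutions.
\end{lem}
{\em Proof:} Let $\V\models\phi(\ov t,\ov y)$, where $\ov t=\ov t(\ov x,\ov y)$.
Write $F(\ov x,\ov y)=\prod_iF_i$ as in the hypothesis. By
Lemma~\ref{lem:prod}(i), $\theta_\phi=\prod_i\theta_i$. In each $F_i$ we choose a
tuple $\sigma^i$ with $\phi(\sigma^i,\ov y)$ and
$\sigma^i\equiv_{\theta_i}\ov x$, where $\ov x,\ov y$ stand for their projections
to $F_i$. If $F_i$ is simple, take $\ov x$ when $\theta_i=0$, and $\ov t$ when
$\theta_i=1$. Otherwise take the value of a reproductive solution for the
subvariety, which contains both $F_i$ and $F_i/\theta_i$.

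The $\sigma^i$ are the components of a tuple $\sigma$ in $F(\ov x,\ov y)$, i.e.\
of a tuple of terms. It satisfies (S1) and $\sigma\equiv_{\theta_\phi}\ov x$,
which is (S2). \QED

\begin{thm}\label{thm:main}
For a locally finite variety $\V$ the following are equivalent:
\begin{itemize}
\item[(i)] Every solvable problem has a general solution in $\V$.
\item[(ii)] Every solvable problem has a reproductive solution in $\V$.
\item[(iii)] Every finitely generated free algebra of $\V$ is an independent
product of switching, linear and semiregular permutational algebras.
\end{itemize}
In this case all finite members of $\V$ are independent products of basic
algebras.
\end{thm}
{\em Proof:} (i) and (ii) are equivalent by Lemma~\ref{lem:genrep}, and (iii)
implies (i) by Lemmas~\ref{lem:solve}(i) and~\ref{lem:glue}.

Assume (i) and (ii). By Lemma~\ref{lem:corr}(i) and Theorem~\ref{thm:core}, every
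finite member of $\V$ is an independent product of basic algebras. It remains to
show that a permutational factor $C=U^k$ of a free algebra $F(\ov w)$ is
semiregular.

Suppose that $g\neq{\rm id}$ has a fixed point. There is a polynomial of
$F(\ov w)$ which applies $g$ to all coordinates of $C$ and is the identity on the
other factors. Write it as $f(x,\ov w)$ with a term $f$. It has a fixed point in
$F(\ov w)$, so the problem $\exists x\,(f(x,\ov w)\approx x)$ is solvable in
$\V$. Let $\sigma(x,\ov w)$ be a reproductive solution. By
Lemma~\ref{lem:terms}(ii), in $C$ the term $f$ applies $g$ to all coordinates of
$x$, whatever the value of $\ov w$. So the coordinates of $\sigma$ take only
fixed points of $g$ as values. They are not onto $U$, hence $\sigma$ is constant
on $C$ and on every member of $\V(C)$.

Call $(a,b),(a',b')\in C^2$ equivalent if
$\{i\mid a_i=b_i\}=\{i\mid a'_i=b'_i\}$. By the form of the operations of $C$
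this is a congruence. The quotient has $2^k\geq2$ elements and satisfies
$f(x,\ov w)\approx x$. By (S2) it satisfies $\sigma(x,\ov w)\approx x$, although
$\sigma$ is constant on it. This is a contradiction. \QED

\begin{ex}
Sets, rectangular bands, $G$-sets for a finite group $G$, and vector spaces and
affine spaces over a finite field all satisfy (iii). Nontrivial varieties of
lattices do not, since the two-element lattice is not basic.

The factors need not be separated by terms. Let $B=\{0,1,2\}$ carry all
operations which restrict to affine operations on ${\mathbb Z}_2=\{0,1\}$. This
algebra is switching, because an operation can be prescribed freely where one
argument is $2$. For the same reason, the free algebra of $\V(B)$ on $n$
generators is the independent product of $3^n-2^n$ copies of $B$ and a linear
algebra. So $\V(B)$ has general solutions. But $B$ has the abelian subalgebra
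$\{0,1\}$, and therefore no switching term. \EOE
\end{ex}

\subsection{Discriminator varieties}

\begin{lem}\label{lem:discr}
Let $\V$ be a locally finite variety whose finitely generated free algebras have
correctors. Suppose that all nontrivial subalgebras of switching members of $\V$
are switching. Then some term $s(x,y,u,v)$ is a switching term on all switching
members of $\V$ and equals $u$ on all abelian members.
\end{lem}
{\em Proof:} Decompose $F(x,y,u,v)$ by Theorem~\ref{thm:core}. Let $s$ be the
element whose component is $\ite(x,y,u,v)$ in every switching factor and $u$ in
the other factors. Four elements of a switching algebra generate either a trivial
subalgebra, where there is nothing to check, or a switching one. In the second
case, by Corollary~\ref{cor:hom}, evaluation at these elements is a projection
onto a switching factor followed by an isomorphism, so $s$ takes the value of
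$\ite$. The same corollary gives the claim for abelian algebras. \QED

\begin{cor}\label{cor:discr}
A locally finite variety is a discriminator variety iff it has general solutions,
has the congruence extension property, and contains no nontrivial abelian
algebra.
\end{cor}
{\em Proof:} Necessity was recalled in Section~\ref{sec:prelim}. Conversely, by
Theorem~\ref{thm:main} all finite members are products of switching algebras, so
these generate the variety. Let $B$ be one of them and $a\neq b$ in $B$. The
polynomial $\ite$ of $B$, applied componentwise to $(a,a),(a,b),x,y$, shows that
the product $B^2$ is independent. So $B^2$ has four congruences. If $B_0$ is a
nontrivial subalgebra of $B$, then $B_0^2$ has at most four congruences, by
congruence extension. Hence $B_0$ is simple, and therefore switching. Now
Lemma~\ref{lem:discr} applies. \QED

\begin{ex}\label{ex:infinite}
Local finiteness cannot be omitted from Corollary~\ref{cor:discr}. Let $A$ be the
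Boolean algebra of subsets of ${\mathbb N}$ with operations $\Diamond_k$
($k\geq0$), where $\Diamond_kX$ is the union of the intervals
$[j2^k,(j+1)2^k)$ which meet $X$. A problem and a solution of it involve only
$\Diamond_0,\dots,\Diamond_k$ for some $k$. The corresponding reduct of $A$ is a
product of algebras on which $\Diamond_k$ sends all nonzero elements to $1$, so
it generates a discriminator variety. This variety contains the reducts of all
members of $\V(A)$. Hence $\V(A)$ has general solutions. As a variety of Boolean
algebras with operators it also has the other two properties. However, $A$ is
subdirectly irreducible and not simple: its least nonzero congruence is equality
modulo finite sets. \EOE
\end{ex}

\subsection{Decidability}

For a finitely generated variety it suffices to inspect one free algebra.

\begin{thm}\label{thm:decide}
Let $A$ be a finite algebra. Then $\V(A)$ has general solutions iff its free
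algebra on $|A|^2+2$ generators is an independent product of switching, linear
and semiregular permutational algebras. For finite signatures this is decidable.
\end{thm}
{\em Proof:} Necessity follows from Theorem~\ref{thm:main}. Conversely, let
$$F=F(x,y,\ov w)=B_1\times\dots\times B_r\times C,\qquad C=C_1\times\dots\times C_m,$$
be such a decomposition, where $\ov w$ has length $|A|^2$ and the $B_l$ are the
switching factors. Let $F'$ be any finitely generated free algebra. We verify the
hypothesis of Lemma~\ref{lem:glue} for $F'$.

$F'$ is a subdirect product of subalgebras of $A$. These are quotients of $F$,
hence products of some $B_l$ and a quotient of $C$. So $F'$ has pairwise distinct
congruences $\eta_1,\dots,\eta_n$ with intersection $0$ such that each
$E_i=F'/\eta_i$ has at most $|A|$ elements, and is switching or a quotient of $C$
(and then abelian).

Let $E_i$ be switching and $j\neq i$. Choose a tuple $\ov e$ in $F'$ of length
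$|A|^2$ which meets every class of $\eta_i\cap\eta_j$. The assignment
$\ov w\mapsto\ov e$ defines surjections $h_i:F(\ov w)\rightarrow E_i$ and
$h_j:F(\ov w)\rightarrow E_j$ with different kernels. Let $s\in F$ agree with $x$
in those $B_l$ whose projection, restricted to $F(\ov w)$, has the kernel of
$h_i$, and with $y$ in all other factors. By Corollary~\ref{cor:hom}, applied to
the extensions of $h_i$ and $h_j$ to $F$, the polynomial
$s_j(x,y)=s(x,y,\ov e)$ of $F'$ acts as $x$ on $E_i$ and as $y$ on $E_j$.
Moreover $s(x,x,\ov w)\approx x$ is an identity, since every product congruence
of $F$ which contains $(x,y)$ contains $(s,x)$.

It follows that the composition of the maps $s_j(\cdot,y)$, $j\neq i$, is a
binary polynomial which acts as $x$ on $E_i$ and as $y$ on all other $E_j$. So
$F'$ is the independent product of the switching $E_i$ and of its image $C'$ in
the product of the remaining ones. Every quotient of $C$ is a product of
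quotients of $C_1,\dots,C_m$, so $C'$ is a subdirect product of algebras
$C'_l\in\V(C_l)$. By Lemma~\ref{lem:terms}(i), one $m$-ary term acts as the
$l$-th projection on $\V(C_l)$ for every $l$. Hence $C'$ is the independent
product of the $C'_l$. By Lemma~\ref{lem:solve}(i), the hypothesis of
Lemma~\ref{lem:glue} holds.

For a finite signature we can compute $F$, its direct decompositions, and the
polynomials of any given arity. Each factor has finitely many possible
coordinatizations as in Definition~\ref{def:basic}. The operations allowed there
for linear and permutational algebras are generated by the binary ones. So it
suffices to check that the fundamental operations are allowed and that all
allowed binary operations are polynomials. \QED

\section{Conditional solutions in finite algebras}
\label{sec:cond}

We now consider one model and arbitrary problems, as in \cite[Section 4]{SS}, but
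without adding operations to the signature.

\begin{thm}\label{thm:cond}
A finite algebra $A$ has conditional solutions iff it is a term-independent
product $D\times C_1\times\dots\times C_m$, $m\geq0$, such that
\begin{itemize}
\item[(a)] $D$ is a (possibly empty) product of algebras which have a common
switching term and no nontrivial proper subalgebras;
\item[(b)] every $C_j$ is linear, or permutational with property (Fix).
\end{itemize}
For finite signatures this is decidable.
\end{thm}
{\em Proof:} {\em Sufficiency.} By term-independence it is enough to treat the
factors separately. For the $C_j$ we have Lemma~\ref{lem:solve}. The free algebra
$F(\ov x,\ov y)$ of the discriminator variety $\V(D)$ is a product of simple
algebras. Define $\sigma$ in each of them as follows. If $\ov x$ is not a
solution for $\ov y$ but some tuple is, take such a tuple; otherwise take
$\ov x$.

Let $\ov a,\ov b$ be tuples in one of the factors $B$ in (a). If they generate a
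trivial subalgebra, then $\phi(\ov a,\ov b)$ holds and
$\sigma(\ov a,\ov b)=\ov a$. Otherwise they generate the simple algebra $B$. By
congruence distributivity, evaluation at $(\ov a,\ov b)$ is then a projection
followed by an isomorphism. So (S1$'$) and (S2) hold in every such $B$, and hence
in $D$.

\smallskip
\noindent {\em Necessity.} Conditions (S1$'$) and (S2) are preserved by products
and subalgebras. So every finitely generated free algebra $F$ of $\V(A)$ has
conditional solutions. Treating the constants of a polynomial map as parameters,
we see that $A$ and these $F$ satisfy Theorem~\ref{thm:core}(iii). Thus they are
independent products of basic algebras.

Let $F=B\times F'$, where $B$ is a switching factor. Suppose that $B$ has a
nontrivial proper subalgebra $B_0$, and put $F_0=B_0\times F'$. Take a variable
$v_a$ for each $a\in F$, and regard $v_a$ as a parameter if $a\in F_0$. Let
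$\phi$ consist of the equations
$$t((v_a)_{a\in F})\approx v_{t((a)_{a\in F})},$$
one for each of the finitely many $|F|$-ary term operations $t$ of $F$. The
assignments in $F$ which satisfy $\phi$ are the endomorphisms of $F$. For the
parameter values $v_a=a$ there is a solution, namely the identity. Evaluating a
conditional solution at arguments in $F_0$, we therefore obtain a homomorphism
$h:F\rightarrow F_0$ which fixes $F_0$ pointwise. Its kernel has the form
$\theta\times\theta'$. Since $h$ is injective on $F_0$, we have $\theta'=0$ and
$\theta\neq1$, so $\theta=0$. Then $h$ is injective, which contradicts
$|F_0|<|F|$.

By Corollary~\ref{cor:hom}, every switching member of $\V(A)$ is a factor of some
$F$. So it has no nontrivial proper subalgebra, and Lemma~\ref{lem:discr} yields
a term $s$. Let $D$ be the product of the switching factors of $A$, and let
$C_1,\dots,C_m$ be the other factors. Then (a) holds. The term $s(x,y,y,x)$ acts
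as $x$ on $D$ and as $y$ on the $C_j$. Together with Lemma~\ref{lem:terms}(i),
this gives term-independence.

Finally, let $C_j=U^k$ be permutational and let $g\neq{\rm id}$ have a fixed
point. By Lemma~\ref{lem:terms}(ii) and term-independence, some unary term $f$
applies $g$ to all coordinates of $C_j$ and is the identity on the other factors.
Let $\sigma(x)$ be a conditional reproductive solution of
$\exists x\,(f(x)\approx x)$ in $A$. On $C_j$, the image of each coordinate of
$\sigma$ is the set of fixed points of $g$. This set is not $U$, so the
coordinate is constant. This proves (Fix).

\smallskip
\noindent {\em Decidability.} Apart from the checks made in the proof of
Theorem~\ref{thm:decide}, the conditions refer only to subalgebras and to term
operations of arity $1$, $4$ and $m+1$. \QED

\begin{ex}
Neither of the two classified properties implies the other. The algebra
$(\{0,1,2\},\ite)$ generates a discriminator variety. It is simple, not abelian,
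and has two-element subalgebras, so it does not have conditional solutions.

Conversely, let $G$ be a nontrivial finite group acting on $G\cup\{0\}$ by left
multiplication, where $0$ is a fixed point named by a constant. This unary
algebra satisfies (Fix), so it has conditional solutions. The variety it
generates does not have general solutions, since its free algebras are
indecomposable, permutational and not semiregular. \EOE
\end{ex}

\section{Conclusion}
\label{sec:concl}

We determined the locally finite varieties in which all solvable parametric
systems of equations have general solutions, and the finite algebras in which all
such systems have conditional reproductive solutions. In both settings every
indecomposable nonabelian finite factor carries an ``{\sf if}-{\sf then}-{\sf
else}'' polynomial. So the case distinctions used in \cite{Burris,SS} can be
avoided only on those factors where linear algebra or substitution already solves
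the equations.

Several questions remain. We have not classified the finite algebras in which the
solvable problems have reproductive solutions if (S2) is required only in the
algebra itself, and we have not determined the complexity of the two decision
problems. Example~\ref{ex:infinite} uses an infinite signature, and we do not
know whether Corollary~\ref{cor:discr} holds for all varieties of finite
signature.

\end{document}
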